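\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Resource theories of quantum processes with finite memory:\\ adaptive testing, causal simulation, and conditions for reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distillation and dilution of quantum processes that have a hidden finite-dimensional memory and that are probed, and must be simulated, round by round. The free objects form a convex family of quantum strategies that contains a channel of full Choi rank and is closed, up to a constant factor, under concatenation and truncation. For every finite-memory process, we prove that the cost of causal simulation equals a regularized relative entropy, which is also the exponential strong converse threshold for adaptive tests. If the memory is irreducible, adaptive tests attain this rate with vanishing error at all blocklengths outside a set of logarithmic density zero. At those blocklengths, this generalized Stein's lemma makes irreducible processes of positive rate reversibly interconvertible by transformations that generate exponentially little resource. No blocklengths need be excluded if the process is memoryless or has full Choi rank, or if the free family is a single reference process of full Choi rank. In the last case the reference is converted exactly, which gives a reversible theory of asymmetric distinguishability for such channels with memory, addressing a question of Wang and Wilde [arXiv:1907.06306]. Without irreducibility, reversibility is undecidable.
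\end{abstract}

\maketitle

\section{Introduction}

A device that is used many times usually keeps an internal state, which its user cannot see but can influence through the inputs. One can ask how well such a device can be told apart from a class of simpler devices, and how much of a standard resource is needed to imitate it. When the two answers agree, a single rate governs all conversions between devices, as entropy does in thermodynamics.

Wang and Wilde \cite{WW19} formulated these two tasks, distillation and dilution, for pairs (``boxes'') of quantum channels and of quantum strategies \cite{GW07,CDP09}. They expressed the one-shot optima as smooth min- and max-relative entropies and found the asymptotic distillation rate for memoryless channels. Their last open question was whether an asymptotic theory exists for channels with a structured memory.

The memoryless case has since advanced considerably. Adaptive and parallel tests have the same Stein exponent \cite{FFRS20}, and an exponential strong converse holds \cite{GJL26a,WY26,SS26,ZW26}. The dilution cost can be strictly larger than this exponent, as Gour showed with a reference channel of deficient Choi rank \cite{Gou26}. When the reference is replaced by a convex family of free objects, the relevant statement is the generalized Stein's lemma \cite{BP10}. It was proved for states in \cite{HY24,Lam24}, where it implies reversibility \cite{BG15}, and for parallel uses of a memoryless channel in \cite{GJL26b}. Stein's lemmas with a correlated null hypothesis are known for states on a spin chain \cite{BS04,HMO08}, which accept no inputs.

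Here we treat memory, adaptive inputs, and a convex free family together. This raises two difficulties. First, a simulation must be an exactly causal strategy. It has to satisfy $n$ nested normalization constraints, and repairing them one at a time can cost a constant factor per round. Second, the best test may need the hidden memory to start in a particular state, possibly entangled with the tester. The tester cannot prepare that state, and a wrong initial state can affect all later rounds. Starting again after a failure is problematic, because a free strategy need not remain free once it is conditioned on the failed attempt.

We resolve the first difficulty with parallel sums of operators, at a total cost linear in $n$. For the second, we show that at almost every blocklength the success of an attempt is decided during a negligible initial fraction of the rounds.

\section{Summary of results}

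All results concern a free family in the sense of Definition~\ref{def:free}.

\begin{enumerate}
\item For an arbitrary $n$-round strategy, the smooth max- and min-relative entropies bound each other, with a change of smoothing parameter, up to $\log n$ plus a term independent of $n$ (Section~\ref{sec:oneshot}).

\item For every finite-memory process, the asymptotic dilution cost equals a regularized relative entropy $R$, in which the tester chooses the initial memory state. Above $R$, simulation errors and acceptance probabilities of adaptive tests both decay exponentially (Section~\ref{sec:cost}).

\item For an irreducible process, adaptive tests attain $R$ with vanishing error outside a set of blocklengths of logarithmic density zero. This set can be taken empty if the process is memoryless, if it has full Choi rank, or if tests against the free family multiply (Section~\ref{sec:distill}). We have not been able to remove it in general.

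\item Along the same blocklengths, an irreducible process converts to any finite-memory process of rate $R'>0$ at the optimal rate $R/R'$. Boxes that pair an irreducible process with a reference of full Choi rank form a reversible theory at all blocklengths, with exact conversion of the reference (Section~\ref{sec:convert}).

\item Reversibility is undecidable without irreducibility. It can also fail for a reference that is only irreducible, or for tests without feedback (Section~\ref{sec:limits}).
\end{enumerate}

The threshold argument behind item~2 is adapted from the memoryless proofs \cite{WY26,ZW26,GJL26a,GJL26b}. The new techniques are the causal completion in Theorem~\ref{thm:oneshot} and the restart argument in Section~\ref{sec:distill}.

\section{Resource theories of quantum processes with memory}

\subsection{Quantum strategies and tests}

Systems are finite-dimensional and logarithms are binary. We write $\pi_A=I_A/d_A$ and $|\Gamma\rangle=\sum_i|ii\rangle$. Each round has an input $A$ and an output $B$. Following \cite{GW07,CDP09}, we identify an $n$-round \emph{strategy} with its Choi operator $J=J_{\le n}\ge0$ on $(AB)^n$, characterized by
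\begin{equation}
\Tr_{B_k}J_{\le k}=J_{\le k-1}\otimes I_{A_k},\qquad J_{\le0}=1.\label{eq:strategy}
\end{equation}
A \emph{co-strategy} is an operator $\Theta=\Theta_n\ge0$ satisfying
\begin{equation}
\Theta_k=\Omega_k\otimes I_{B_k},\qquad \Tr_{A_k}\Omega_k=\Theta_{k-1},\qquad\Theta_0=1.\label{eq:costrategy}
\end{equation}
A \emph{test} is an operator $W$ with $0\le W\le\Theta$ for some co-strategy $\Theta$. Tests correspond exactly to adaptive experiments with unlimited quantum memory, and $\Tr[WJ]$ is the probability of acceptance. We write $J\approx_\varepsilon J'$ if $\Tr[W(J-J')]\le\varepsilon$ for all tests. This is the normalized strategy distance used in \cite{WW19}. Appendix~\ref{app:background} collects the standard facts that we need.

\subsection{Processes with finite memory}

A \emph{finite-memory process} is a channel $\mathcal N_{SA\to BS}$ together with an initial state $\tau$ of the hidden memory $S$ \cite{KW05}. Applying $\mathcal N$ in $n$ rounds and then discarding $S$ gives a strategy $N_n$. The process is \emph{memoryless} if $d_S=1$, and it has \emph{full Choi rank} if the Choi operator of $\mathcal N$ is positive definite.

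Let $\mathcal T(\omega)=\Tr_B\mathcal N(\omega\otimes\pi_A)$. We call the process \emph{irreducible} if no nonzero proper subspace of $S$ is invariant under $\mathcal T$. This is a weak condition. It allows suitable inputs to preserve the contents of the memory forever.

To \emph{refresh} the memory is to choose $w\in\{0,\dots,d_S-1\}$ uniformly, feed $w$ maximally mixed inputs, and discard the outputs. This maps $\omega$ to $\bar\omega=d_S^{-1}\sum_{w<d_S}\mathcal T^w(\omega)$. The supports of the partial sums grow strictly until they become invariant, so the support of $\bar\omega$ is invariant. No input can move the memory out of the support of $\bar\tau$, and we always restrict $S$ to that subspace. There is then a constant $c>0$ with
\begin{equation}
\bar\tau\ge cI_S.\label{eq:refresh}
\end{equation}
For an irreducible process, compactness lets us choose $c$ so that $\bar\omega\ge cI_S$ for every state $\omega$.

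We also use the \emph{open} strategy $N_n^\circ$, in which the initial memory is an extra input to the first round. Thus $N_n=\Tr_S[\tau^{T}N_n^\circ]$. Open co-strategies and open tests act on $S(AB)^n$ and obey \eqref{eq:costrategy} with $\Theta_0$ a state on $S$.

\subsection{Free strategies}

Given nonempty compact convex sets $\F_n$ of $n$-round strategies, define for positive operators on $(AB)^n$
\begin{equation}
\gamma(Q)=\inf\{\lambda\ge0:Q\le\lambda M\text{ for some }M\in\F_n\},\qquad
\beta(W)=\max_{M\in\F_n}\Tr[WM].
\end{equation}

\begin{definition}\label{def:free}
The sets $\F_n$ form a \emph{free family} if the following hold for some $C\ge1$ and all $k,j\ge1$.
\begin{enumerate}
\item[(F1)] $\gamma(M\otimes M')\le C$ for $M\in\F_k$ and $M'\in\F_j$.
\item[(F2)] For $M\in\F_{k+j}$, the marginals $M_{\le k}$ and $M_{>k}:=d_A^{-k}\Tr_{(AB)^k}M$ have $\gamma\le C$.
\item[(F3)] $\F_1$ contains a positive definite operator.
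\end{enumerate}
\end{definition}

The function $\gamma$ is then finite, monotone, homogeneous, and subadditive. It satisfies
\begin{equation}
\gamma(Q\otimes Q')\le C\gamma(Q)\gamma(Q'),\qquad\Tr[WQ]\le\beta(W)\gamma(Q).\label{eq:gauge}
\end{equation}
We set $b=C\gamma(I_{AB})\ge1$.

Examples with $C=1$ include bipartite strategies whose Choi operators are separable, or have positive partial transpose, between the two parties. Other examples are mixtures of products of channels, and strategies whose Choi operators are fully separable between rounds. For these last two, the resource is memory itself.

The theory of asymmetric distinguishability is the case $\F_n=\{M_n\}$. We call a reference process \emph{factorizing} if $M_1>0$ and
\begin{equation}
C^{-1}M_k\otimes M_j\le M_{k+j}\le C\,M_k\otimes M_j,\label{eq:factor}
\end{equation}
in analogy with the condition on states in \cite{HMO08}. Such a process forms a free family. Every finite-memory process of full Choi rank is factorizing. Indeed, its one-round Choi operator lies between $c_1I$ and $c_2I$ for some $c_1,c_2>0$. Using these bounds in round $k+1$ of $M_{k+j}$ and in round $1$ of $M_j$ gives \eqref{eq:factor} with $C=c_2/c_1$, and also $M_1>0$.

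For an $n$-round strategy $N$, define
\begin{align}
D_{\min}^\varepsilon(N\Vert\F)&=-\log\min\{\beta(W):W\text{ a test},\ \Tr[WN]\ge1-\varepsilon\},\\
D_{\max}^\varepsilon(N\Vert\F)&=\log\min\{\gamma(\widetilde N):\widetilde N\text{ a strategy},\ \widetilde N\approx_\varepsilon N\},\\
D(N\Vert\F)&=\inf_{M\in\F_n}\sup_\Theta D(\Theta^{1/2}N\Theta^{1/2}\Vert\Theta^{1/2}M\Theta^{1/2}).
\end{align}
For a single reference, the first two are the approximate distillable distinguishability and distinguishability cost of the strategy box \cite{WW19}. For open strategies and open tests we use the same notation, including $\beta$, with $M$ replaced by $I_S\otimes M$.

\section{One-shot distillation and dilution of quantum strategies}\label{sec:oneshot}

A bound on all tests yields an approximation of a purification. The next lemma is a version of the Datta--Renner lemma \cite{DR09} in the uniform form of \cite{Gou26,WY26,GJL26b}. It is proved in Appendix~\ref{app:split}.

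\begin{lemma}\label{lem:split}
Let the vector $V$ purify $N\ge0$. Let $\mathsf M$ and $\mathsf T$ be nonempty compact convex sets of positive operators, with a positive definite operator in $\mathsf T$. For $\lambda>0$, set
\begin{equation}
h=\max_{\Theta\in\mathsf T}\ \max_{0\le W\le\Theta}\ \min_{M\in\mathsf M}\Tr[W(N-\lambda M)].
\end{equation}
Then $N\le\lambda M+P$ for some $M\in\mathsf M$ and some $P\ge0$ with $\max_{\Theta\in\mathsf T}\Tr[\Theta P]\le h$. Moreover, $V=X+Y$, where the reduced operators of $X$ and $Y$ are at most $\lambda M$ and $P$, respectively.
\end{lemma}

The reduced operator of $X$ need not satisfy any of the constraints \eqref{eq:strategy}. We now restore all of them at once.

\begin{theorem}\label{thm:oneshot}
Let $\F$ be a free family and $N$ any $n$-round strategy. For $\delta\in(0,1/5)$,
\begin{equation}
D_{\max}^{5\delta}(N\Vert\F)\le D_{\min}^{1-\delta^2}(N\Vert\F)+\log\frac{3nC^2b}{\delta}.\label{eq:upper}
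\end{equation}
Conversely, for $\varepsilon,\varepsilon'\ge0$ with $\varepsilon+\varepsilon'<1$,
\begin{equation}
D_{\max}^{\varepsilon}(N\Vert\F)\ge D_{\min}^{\varepsilon'}(N\Vert\F)+\log(1-\varepsilon-\varepsilon').\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
If $\Tr[WN]\ge1-\varepsilon'$ and $\widetilde N\approx_\varepsilon N$, then $1-\varepsilon-\varepsilon'\le\Tr[W\widetilde N]\le\beta(W)\gamma(\widetilde N)$. This gives \eqref{eq:lower}, whose channel version is in \cite{WW19}.

For \eqref{eq:upper}, let $\log\lambda=D_{\min}^{1-\delta^2}(N\Vert\F)\ge0$. Every test has either $\Tr[WN]<\delta^2$ or $\lambda\beta(W)\ge1$. Hence Lemma~\ref{lem:split} applies with $\mathsf M=\F_n$, all co-strategies, and $h\le\delta^2$. Let $Q$ be the reduced operator of $X$. By the triangle inequality, every test satisfies
\begin{equation}
\bigl|\sqrt{\Tr[WQ]}-\sqrt{\Tr[WN]}\bigr|\le\delta.\label{eq:close}
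\end{equation}
By \eqref{eq:duality}, there is a strategy $J$ with $Q\le aJ$, where $a=(1+\delta)^2$. Also $Q\le\lambda M$ with $M\in\F_n$.

Put $\mu=\lambda/\delta$ and form the parallel sums
\begin{equation}
G_k=(aJ_{\le k}):(\mu M_{\le k}),\qquad 0\le k\le n.
\end{equation}
The properties in Appendix~\ref{app:background} give $G_0\le a$, $G_k\le\mu M_{\le k}$, and
\begin{equation}
G_n\ge Q:(Q/\delta)=Q/(1+\delta).
\end{equation}
Together with \eqref{eq:strategy}, they also give $\Tr_{B_k}G_k\le G_{k-1}\otimes I_{A_k}$. The defects therefore satisfy
\begin{equation}
0\le\Delta_k:=G_{k-1}\otimes I_{A_k}-\Tr_{B_k}G_k\le\mu M_{\le k-1}\otimes I_{A_k}.
\end{equation}

We continue each defect with one maximally mixed output, followed by a free strategy. Choose $M^{(k)}\in\F_{n-k}$, with $M^{(n)}=1$, and set
\begin{equation}
\widetilde G_j=G_j+\sum_{k=1}^{j}\Delta_k\otimes\pi_{B_k}\otimes M^{(k)}_{\le j-k}.
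\end{equation}
Then $\Tr_{B_j}\widetilde G_j=\widetilde G_{j-1}\otimes I_{A_j}$ and $\widetilde G_0=G_0$. Hence
\begin{equation}
\widetilde N=\widetilde G_n/a+(1-G_0/a)M
\end{equation}
is a strategy. By (F2) and \eqref{eq:gauge}, each of the $n$ defect terms in $\widetilde G_n$ has $\gamma\le\mu C^2b$. Thus
\begin{equation}
\gamma(\widetilde N)\le\mu+n\mu C^2b+1\le3nC^2b\lambda/\delta.
\end{equation}

Finally, $\widetilde N\ge Q/(1+\delta)^3\ge(1-3\delta)Q$, and \eqref{eq:close} gives $\Tr[WQ]\ge\Tr[WN]-2\delta$. So $\Tr[W\widetilde N]\ge\Tr[WN]-5\delta$ for every test.
\end{proof}

\section{Asymptotic dilution: arbitrary finite-memory processes}\label{sec:cost}

\begin{theorem}\label{thm:cost}
For every finite-memory process and every free family, the limit
\begin{equation}
R=\lim_{n\to\infty}\frac1nD(N_n^\circ\Vert\F)\label{eq:rate}
\end{equation}
exists and is finite. It has the following properties.
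\begin{enumerate}
\item For each $r>R$ there is $\xi>0$ such that, for all large $n$, every test with $\beta(W)\le2^{-nr}$ has $\Tr[WN_n]\le2^{-n\xi}$, and $D_{\max}^{\varepsilon_n}(N_n\Vert\F)\le nr$ with $\varepsilon_n=2^{-n\xi}$.
\item With $p=c/(2d_S)$ and $c$ as in \eqref{eq:refresh}, every $\varepsilon\in(0,p)$ satisfies
\begin{equation}
\lim_{n\to\infty}\frac1nD_{\max}^\varepsilon(N_n\Vert\F)=\lim_{n\to\infty}\frac1nD_{\min}^{1-\varepsilon}(N_n\Vert\F)=R.
\end{equation}
\end{enumerate}
\end{theorem}

We first introduce two norms. Let $V_1$ be the Choi vector of a Stinespring isometry $SA\to BS'E$ of $\mathcal N$, where $S'$ denotes the outgoing memory. A \emph{$k$-round vector} is a vector $X$ on $S(AB)^kS'E^k$. We write $X_{AB}$ and $X_{SAB}$ for its reduced operators on $(AB)^k$ and $S(AB)^k$. The concatenation $X*Y$ applies $\langle\Gamma|$ to the system $S'$ of $X$ and the system $S$ of $Y$. Thus $V_n=V_1*\dots*V_1$ purifies $N_n^\circ$. Define
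\begin{equation}
\Vert X\Vert_\circ=\max_{\Theta\text{ open}}\Vert\Theta^{1/2}X\Vert,\qquad
\Vert X\Vert_\F=\sqrt{Cd_S\,\gamma(X_{AB})}.
\end{equation}

\begin{lemma}\label{lem:norms}
Both functions are norms and are submultiplicative under $*$. If $X$ has $k$ rounds, then all open co-strategies and open tests of the appropriate lengths satisfy
\begin{align}
\Vert\Theta^{1/2}(X*Y)\Vert&\le\Vert\Theta_k^{1/2}X\Vert\,\Vert Y\Vert_\circ,\label{eq:mixed}\\
\Vert W^{1/2}X\Vert&\le\min\{\Vert X\Vert_\circ,\ \beta(W)^{1/2}\Vert X\Vert_\F\}.\label{eq:testnorm}
\end{align}
\end{lemma}

We have $\Vert V_n\Vert_\circ=1$ and $\Vert V_n\Vert_\F^2\le2^{n\ell}$, where $\ell=2\log\Vert V_1\Vert_\F\ge0$. Put
\begin{equation}
h_n(\lambda)=\max_{W\text{ open}}\bigl\{\Tr[WN_n^\circ]-\lambda\beta(W)\bigr\}\in[0,1].
\end{equation}
This vanishes for $\lambda\ge2^{n\ell}$, by \eqref{eq:testnorm}. With $\kappa=Cd_S^2$, Lemma~\ref{lem:split} gives for each $\lambda>0$ a decomposition
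\begin{equation}
V_n=X+Y,\qquad\Vert X\Vert_\F^2\le\kappa\lambda,\qquad\Vert Y\Vert_\circ^2\le h_n(\lambda).\label{eq:split}
\end{equation}

\begin{proposition}\label{prop:threshold}
There is $R_*\in[0,\ell]$ such that $h_n(2^{nr})\to0$ exponentially for $r>R_*$, and $h_n(2^{nr})\to1$ for $r<R_*$.
\end{proposition}

Lemma~\ref{lem:norms} and Proposition~\ref{prop:threshold} are proved in Appendix~\ref{app:threshold}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For $r<R_*$, Proposition~\ref{prop:threshold} supplies open tests with
\begin{equation}
\Tr[WN_n^\circ]\to1,\qquad\beta(W)\le2^{-nr}.\label{eq:opentests}
\end{equation}
Data processing under a test gives, for open or ordinary strategies,
\begin{equation}
D(N\Vert\F)\ge-\Tr[WN]\log\beta(W)-1.\label{eq:weak}
\end{equation}
So the lower limit in \eqref{eq:rate} is at least $R_*$.

For $r>R_*$, take $M$ from Lemma~\ref{lem:split} with $\lambda=2^{nr}$. By \eqref{eq:dimension}, there is also $M^0\in\F_n$ with $N_n^\circ\le2^{n\ell}I_S\otimes M^0$. Let $\rho$ and $\sigma$ be the states that an open co-strategy obtains from $N_n^\circ$ and $I_S\otimes(M+M^0)/2$. Then $\Tr(\rho-x\sigma)_+$ is at most $h_n(2^{nr})$ for $x\ge2^{nr+1}$, and it vanishes for $x\ge2^{n\ell+1}$. The integral formula \eqref{eq:frenkel} yields
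\begin{equation}
D(N_n^\circ\Vert\F)\le nr+1+(n\ell+1)h_n(2^{nr})+\log e.
\end{equation}
Thus the limit exists and $R=R_*$.

An ordinary test $W$ gives the open test $\tau^T\otimes W$, with the same acceptance probability and the same $\beta$. If $\beta(W)\le2^{-nr}$ and $R<r'<r$, then
\begin{equation}
\Tr[WN_n]\le h_n(2^{nr'})+2^{-n(r-r')}.
\end{equation}
This proves the exponential strong converse. Applied at a rate between $R$ and $r$, it bounds $D_{\min}^{1-\delta^2}$ for $\delta=2^{-n\xi}/5$ and small $\xi$. Then \eqref{eq:upper} proves the rest of item~1.

Item~1 gives the upper bounds in item~2. For the lower bounds, take an open test $W$ as in \eqref{eq:opentests} on $k=n-d_S$ rounds. Refresh the memory, apply the ordinary test $\Tr_SW$, and ignore any remaining rounds. Let $\bar N_k$ be the process started in $\bar\tau$. By \eqref{eq:dimension} and \eqref{eq:refresh},
\begin{equation}
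N_k^\circ\le d_SI_S\otimes\Tr_SN_k^\circ\le(d_S/c)\,I_S\otimes\bar N_k.
\end{equation}
The test therefore accepts $N_n$ with probability at least $p$ for large $n$. By two uses of (F2), it accepts each free strategy with probability at most $C^22^{-kr}$. Hence $\liminf_n\frac1nD_{\min}^{1-p}(N_n\Vert\F)\ge R$, and \eqref{eq:lower} completes the proof.
\end{proof}

\section{Asymptotic distillation: irreducible processes}\label{sec:distill}

The test just constructed is only guaranteed to succeed with probability $p$. Irreducibility allows us to raise this probability to one. Recall that $\mathcal G\subseteq\mathbb N$ has \emph{logarithmic density one} if $\sum_{n\le x,\,n\notin\mathcal G}1/n=o(\ln x)$. We say that \emph{tests multiply} for $\F$ if, after enlarging $C$ if necessary, $\beta(W\otimes W')\le C\beta(W)\beta(W')$ for all $W,W'\ge0$. This is an analogue of the polar condition of \cite{FFF24}, and it holds for a factorizing reference.

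\begin{theorem}\label{thm:stein}
For every irreducible finite-memory process and every free family, there is a set $\mathcal G$ of logarithmic density one such that, for all $\varepsilon\in(0,1)$,
\begin{equation}
\lim_{n\in\mathcal G}\frac1nD_{\min}^\varepsilon(N_n\Vert\F)=\lim_{n\in\mathcal G}\frac1nD_{\max}^\varepsilon(N_n\Vert\F)=\lim_{n\in\mathcal G}\frac1nD(N_n\Vert\F)=R.
\end{equation}
One can take $\mathcal G=\mathbb N$ if the process is memoryless, if it has full Choi rank, or if tests multiply for $\F$.
\end{theorem}

For a memoryless channel, this is an adaptive counterpart of the parallel theorem of \cite{GJL26b}. That theorem allows noncausal alternatives and does not need (F2), so neither statement contains the other.

If $R=0$, the theorem follows from Theorem~\ref{thm:cost}, because all three quantities are nonnegative and $D(N_n\Vert\F)\le D(N_n^\circ\Vert\F)$. We assume $R>0$ for the rest of this section.

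\subsection{Checkpoints}

A nearly optimal open co-strategy cannot fall far behind at any intermediate time, because the remaining rounds could not make up the loss.

\begin{lemma}\label{lem:check}
Fix $\delta,\eta>0$. For all large $k$, there is a $k$-round open co-strategy $\Theta$ with
\begin{equation}
\Theta_t\ge I/(kd_Sd_A^t),\qquad0\le t\le k,\label{eq:conditioned}
\end{equation}
such that for every $1\le t<k$ some test $W_t\le\Theta_t$ satisfies
\begin{equation}
\Tr[W_tN_t^\circ]\ge1-\eta,\qquad\beta(W_t)\le2^{-tR+\delta k}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:opentests}, choose $W\le\Theta$ with $\Tr[WN_k^\circ]\to1$ and $\beta(W)\le2^{-k(R-\delta/4)}$. Mix $\Theta$ with the co-strategy $I/(d_Sd_A^k)$, giving the latter weight $1/k$, and multiply $W$ by $1-1/k$. This preserves both properties and ensures \eqref{eq:conditioned}.

Fix $t$ and put $j=k-t$. By \eqref{eq:split},
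\begin{equation}
V_j=X'+Y',\qquad\Vert X'\Vert_\F^2\le\kappa2^{jR+\delta k/4},\qquad\Vert Y'\Vert_\circ^2\le h_j(2^{jR+\delta k/4}).
\end{equation}
The last bound is zero if $j\ell\le\delta k/4$, and otherwise it is at most $h_j(2^{j(R+\delta/4)})$. It therefore tends to zero as $k\to\infty$, uniformly in $j$.

Let $\lambda=2^{tR-\delta k}$, and let $e_t$ be the maximum of $\Tr[W_tN_t^\circ]-\lambda\beta(W_t)$ over $0\le W_t\le\Theta_t$. Lemma~\ref{lem:split} with $\mathsf T=\{\Theta_t\}$ gives $V_t=X+Y$, where $\Vert X\Vert_\F^2\le\kappa\lambda$ and $\Vert\Theta_t^{1/2}Y\Vert^2\le e_t$. In particular, $\Vert\Theta_t^{1/2}X\Vert\le2$. Now
\begin{equation}
V_k=Y*V_j+X*Y'+X*X'.
\end{equation}
Applying \eqref{eq:mixed} to the first two terms and \eqref{eq:testnorm} to the third, we obtain
\begin{equation}
\sqrt{\Tr[WN_k^\circ]}\le\sqrt{e_t}+2\Vert Y'\Vert_\circ+\kappa2^{-\delta k/4}.
\end{equation}
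Thus $e_t\to1$ uniformly in $t$. A maximizer has $\Tr[W_tN_t^\circ]\ge e_t$ and $\beta(W_t)\le1/\lambda$.
\end{proof}

\subsection{Restarting a test}

Call $n$ \emph{$(\varepsilon,\delta)$-good} if some ordinary $n$-round test has $\beta\le2^{-n(R-\delta)}$ and accepts the process with probability at least $1-\varepsilon$ from every initial memory state.

\begin{proposition}\label{prop:restart}
For an irreducible process and $\varepsilon,\delta\in(0,1)$, the $(\varepsilon,\delta)$-good integers have logarithmic density one.
\end{proposition}

The idea is to monitor one co-strategy on many time scales. A run has at most one first failure. On most scales, therefore, it is unlikely to pass an early checkpoint and then fail a late one.

\medskip
\begin{proof}
Put $d=d_Ad_B$ and $p=c/(2d_S)$, with $c$ valid for all initial states. Choose positive integers $T,H,q$ such that
\begin{equation}
(1-p)^T\le\frac\varepsilon2,\qquad\frac{Td_S}{H}\le\frac\varepsilon2,\qquad q\ge4T,\qquad\frac{2T}{q}\bigl(R+\log(bd^3)\bigr)\le\frac\delta2.\label{eq:constants}
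\end{equation}
We prove the following claim.

\emph{For each integer $Z\ge2$ and all large $k$, any $H$ integers $n_1,\dots,n_H\in[k/Z,k]$ with $n_{i+1}\ge qn_i$ include a good one.}

The claim implies the proposition. By greedy selection, the integers in $[k/Z,k]$ that are not good lie in fewer than $H$ intervals of the form $[x,qx)$. Their reciprocals sum to at most $H(1+\ln q)$. Taking $k=Z,Z^2,\dots$ shows that their upper logarithmic density is at most $H(1+\ln q)/\ln Z$. Since $H$ and $q$ do not depend on $Z$, this density is zero.

\emph{The monitored run.} Set
\begin{equation}
s_i=\lfloor n_i/q\rfloor,\qquad u_i=T(s_i+d_S),\qquad t_i=n_i-u_i.
\end{equation}
For large $k$ we have $u_i\le2Tn_i/q$ and $1\le s_1<t_1<s_2<\dots<s_H<t_H<k$. Take $\Theta$ and the tests $W_t$ from Lemma~\ref{lem:check}, with $\delta/(4Z)$ in place of $\delta$ and $\eta=(8H)^{-2}$.

Implement $\Theta$ by the isometries \eqref{eq:isometry}. At each of the $2H$ times $t\in\{s_i,t_i\}_i$, measure the tester's register with Kraus operators $\sqrt{\Lambda_t}$ (pass) and $\sqrt{I-\Lambda_t}$ (fail), where
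\begin{equation}
\Lambda_t=\Theta_t^{-1/2}W_t\Theta_t^{-1/2}.
\end{equation}
Stop at the first failure.

Suppose first that the register and the memory start in the ideal state $\psi=\Theta_0^{1/2}|\Gamma\rangle\langle\Gamma|\Theta_0^{1/2}$. Since $(I-\sqrt{\Lambda_t})^2\le I-\Lambda_t$, the operator $\sqrt{\Lambda_t}$ moves the purified unmonitored state by at most $\sqrt\eta$ in norm. By telescoping, all checks pass with probability at least $(1-2H\sqrt\eta)^2\ge1/2$.

Suppose instead that they start in $\Theta_0\otimes\pi_S$, and let $f_i$ be the probability that the first failure occurs at time $t_i$. These events are disjoint, so $f_i\le1/H$ for some $i$. We show that $n=n_i$ is good. Write $s=s_i$ and $t=t_i$.

\emph{The test.} An attempt refreshes the memory, prepares a new register in the state $\Theta_0$, and performs the monitored run through the check at time $s$. If it fails, a new attempt begins, and after $T$ failed attempts the test rejects. The first attempt that passes is continued to time $t$, and the test accepts exactly when the check there passes. This uses at most $u_i+t-s\le n$ rounds. Any remaining rounds are ignored.

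\emph{Acceptance of the process.} Conditioned on earlier failures, each monitored run starts in $\Theta_0\otimes\bar\omega$ for some state $\omega$. By \eqref{eq:dimension} and irreducibility,
\begin{equation}
(c/d_S)\,\psi\le\Theta_0\otimes\bar\omega\le d_S\,\Theta_0\otimes\pi_S.
\end{equation}
Each attempt thus passes time $s$ with probability at least $p$. It passes time $s$ and then fails at time $t$ with probability at most $d_S/H$. The test rejects with probability at most $(1-p)^T+Td_S/H\le\varepsilon$.

\emph{Acceptance of a free strategy.} Fix $M\in\F_n$. Consider the branch in which an attempt passes its check at time $s$ when exactly $u$ rounds of $M$ have been used, so that $s\le u\le u_i$. Connect this branch of the experiment to the first $u$ rounds of $M_{\le u+t-s}$. The result is a positive operator $Q$ on the register, which is a copy of $S(AB)^s$, and the next $t-s$ rounds. By \eqref{eq:isometry}, this branch contributes
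\begin{equation}
\Tr[W_t\,\Theta_s^{-1/2}Q\,\Theta_s^{-1/2}]\label{eq:branch}
\end{equation}
to the acceptance probability.

Discarding the register turns the branch into a $u$-round test. Such a test is at most $d_B^uI$, since a $u$-round co-strategy has trace $d_B^u$. Hence tracing the register out of $Q$ leaves at most $d^uM'$, where $M'=(M_{\le u+t-s})_{>u}$. By (F2), $\gamma(M')\le C^2$. Equations \eqref{eq:dimension} and \eqref{eq:conditioned} now give
\begin{equation}
\Theta_s^{-1/2}Q\,\Theta_s^{-1/2}\le(kd_Sd_A^s)(d_Sd^s)d^u\ I_S\otimes I_{(AB)^s}\otimes M'.
\end{equation}
By \eqref{eq:gauge}, $\gamma(I_{(AB)^s}\otimes M')\le b^sC^2$. So \eqref{eq:branch} is at most $kd_S^2C^2(bd^3)^{u_i}\beta(W_t)$.

There are at most $k$ values of $u$, and $\beta(W_t)\le2^{-(n-u_i)R+\delta n/4}$ because $k\le Zn$. By \eqref{eq:constants}, the total acceptance probability is at most
\begin{equation}
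k^2d_S^2C^2\,2^{-nR+3\delta n/4}.
\end{equation}
For large $k$ this is at most $2^{-n(R-\delta)}$, uniformly in $M$ and in the choice of the $n_i$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Theorem~\ref{thm:cost} bounds all three upper limits by $R$. By \eqref{eq:lower} and \eqref{eq:weak}, it suffices to prove $\liminf_{n\in\mathcal G}\frac1nD_{\min}^\varepsilon(N_n\Vert\F)\ge R$ for every $\varepsilon\in(0,1)$.

For $j\ge2$, let $\mathcal B_j$ be the set of integers that are not $(1/j,1/j)$-good. These sets increase with $j$. By Proposition~\ref{prop:restart}, there are increasing integers $x_j$ such that $\sum_{n\le x,\,n\in\mathcal B_j}1/n\le(\ln x)/j$ for all $x\ge x_j$. The complement $\mathcal G$ of $\bigcup_j(\mathcal B_j\cap[x_j,x_{j+1}))$ has logarithmic density one and has the required property.

Now suppose that the process is memoryless or has full Choi rank. Then
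\begin{equation}
I_S\otimes N_n\le C'N_n^\circ
\end{equation}
with $C'$ independent of $n$. In the first case this is an equality with $C'=1$. In the second, the one-round Choi operator $\widehat N>0$ satisfies $I_S\otimes\Tr_S[\tau^T\widehat N]\le C'\widehat N$, and we connect both sides to $N_{n-1}^\circ$. If $W\le\Theta$ is as in \eqref{eq:opentests}, the ordinary test $\Tr_SW$ has the same $\beta$. It rejects with probability
\begin{equation}
\Tr[(\Theta-W)(I_S\otimes N_n)]\le C'(1-\Tr[WN_n^\circ])\to0.
\end{equation}

Finally, suppose that tests multiply. Take $\varepsilon<1/2$, $\delta<\min\{R,1\}$, and an $(\varepsilon,\delta)$-good length $m$, with test $W\le\Theta$. Repeat this test $j=\lfloor n/m\rfloor$ times and accept if at least $(1-2\varepsilon)j$ repetitions accept. Each repetition accepts the process with conditional probability at least $1-\varepsilon$, so the overall acceptance probability tends to one. The resulting test is dominated by a sum of at most $2^j$ tensor products. Each has at least $(1-2\varepsilon)j$ factors $W$, and its other factors are co-strategies, for which $\beta=1$. The test thus has
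\begin{equation}
\beta\le(2C)^j\,2^{-(1-2\varepsilon)jm(R-\delta)}.
\end{equation}
Let $n\to\infty$, then $m\to\infty$ through good lengths, and then $\varepsilon,\delta\to0$.
\end{proof}

\section{General transformation problem}\label{sec:convert}

Consider a second finite-memory process $\mathcal K$ with its own free family $\F'$, and write $\gamma'$, $\beta'$, and $R'$ for the associated quantities. As in \cite{CDP09,WW19}, a \emph{physical transformation} $\Xi$ is a causal network that connects to an $n$-round strategy and produces an $m$-round strategy. Following \cite{BG15}, we measure the resource that it generates by
\begin{equation}
g(\Xi)=\max_{M\in\F_n}\log\gamma'(\Xi(M)).
\end{equation}

\begin{theorem}\label{thm:convert}
Let $\mathcal N$ be an irreducible finite-memory process, with $\mathcal G$ as in Theorem~\ref{thm:stein}. Let $\mathcal K$ be a finite-memory process with $R'>0$. Fix $r>0$ and put $m=\lfloor rn\rfloor$.
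\begin{enumerate}
\item If $r<R/R'$, there are physical transformations with $\Xi_n(N_n)\approx_{\varepsilon_n}K_m$ such that, along $\mathcal G$, the error $\varepsilon_n$ tends to zero and $g(\Xi_n)$ decays exponentially. If $\F_n=\{M_n\}$ and $\F'_m=\{L_m\}$, one can require $\Xi_n(M_n)=L_m$ exactly.
\item If $r>R/R'$ and $g(\Xi_n)=o(n)$, the distance between $\Xi_n(N_n)$ and $K_m$ has positive lower limit. It tends to one if the conclusion of Theorem~\ref{thm:stein} holds for $\mathcal K$ at all blocklengths.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the test-and-prepare construction of \cite{BG15,WW19}. Choose $r_1$ with $rR'<r_1<R$, and put $\lambda=2^{nr_1}$. For large $n$, Theorem~\ref{thm:cost} gives $L\in\F'_m$ and a strategy $\widetilde K\le\lambda L$ at vanishing distance from $K_m$. Then $K'=(\lambda L-\widetilde K)/(\lambda-1)$ is also a strategy. For large $n\in\mathcal G$, Theorem~\ref{thm:stein} gives tests $W\le\Theta$ with $\Tr[WN_n]\to1$ and $\beta(W)\le1/\lambda$.

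Let $\Xi_n$ perform this test and then implement $\widetilde K$ on acceptance and $K'$ on rejection. The error tends to zero, and every free $M$ satisfies
\begin{equation}
\Xi_n(M)\le\frac{\widetilde K}{\lambda}+K'\le\frac{\lambda}{\lambda-1}L.
\end{equation}
For single references, replace $W$ by the convex combination of $W$ and $\Theta$ that accepts $M_n$ with probability exactly $1/\lambda$. The output on $M_n$ is then $L_m$.

For item~2, choose $r_2$ with $R/r<r_2<R'$. By Theorem~\ref{thm:cost}, there are tests $W'$ with $\beta'(W')\le2^{-mr_2}$ that accept $K_m$ with probability bounded away from zero. Under the additional hypothesis, this probability can be made to tend to one. Composing $W'$ with $\Xi_n$ gives an $n$-round test with $\beta\le2^{-mr_2+o(n)}$. Since $rr_2>R$, the strong converse forces $\Tr[W'\Xi_n(N_n)]\to0$.
\end{proof}

If both processes are irreducible and have positive rates, the optimal rates in the two directions are reciprocal. A round trip with arbitrarily small fractional loss is possible at a set of blocklengths of logarithmic density one, since the preimage of such a set under $n\mapsto\lfloor rn\rfloor$ is again such a set.

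For a box $(\mathcal N,\mathcal M)$ of processes, define the distillable distinguishability and the distinguishability cost by
\begin{equation}
D_d=\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac1nD_{\min}^\varepsilon(N_n\Vert M_n),\qquad
D_c=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1nD_{\max}^\varepsilon(N_n\Vert M_n).
\end{equation}
Tests multiply for a factorizing reference, so Theorems~\ref{thm:stein} and~\ref{thm:convert} give the following answer to the question in \cite{WW19}.

\begin{corollary}\label{cor:boxes}
Let $\mathcal N$ be an irreducible finite-memory process. Let $\mathcal M$ be factorizing, for example a finite-memory process of full Choi rank. Then
\begin{equation}
D_d(\mathcal N,\mathcal M)=D_c(\mathcal N,\mathcal M)=\lim_{n\to\infty}\frac1nD(N_n\Vert M_n).
\end{equation}
If $(\mathcal K,\mathcal L)$ is another such box with positive cost, then the optimal and strong converse rates for converting $(\mathcal N,\mathcal M)$ to $(\mathcal K,\mathcal L)$, exactly on the reference, both equal $D_c(\mathcal N,\mathcal M)/D_c(\mathcal K,\mathcal L)$.
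\end{corollary}

\section{Role of the assumptions}\label{sec:limits}

Condition (F3) cannot be omitted, even without memory. The reference in \cite{Gou26} satisfies (F1) and (F2), yet the parallel cost, and hence the sequential cost, exceeds the distillable distinguishability.

The remaining examples are classical. Their inputs and memories are measured in fixed bases, and each output is one bit. Their Choi operators are diagonal, so a test can be replaced by its diagonal part, which is a classical adaptive test. Let $\mathcal U$ be the memoryless process that outputs a uniform bit.

\begin{proposition}
It is undecidable whether $D_d(\mathcal N,\mathcal U)=D_c(\mathcal N,\mathcal U)$ for a classical finite-memory process $\mathcal N$ with rational transition probabilities. This holds even under the promise that $D_c=1$ and $D_d\in\{0,1\}$.
\end{proposition}

\begin{proof}
We embed a probabilistic automaton in a channel, as was done for capacities in \cite{EP18}. The value $v$ of an automaton is the supremum of its acceptance probabilities over finite words. Deciding whether $v=1$ is impossible \cite{GO10}. We may assume $v>0$, since this is a reachability question.

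Add an input letter $\#$. Through the first $\#$, let $\mathcal N$ output uniform bits while its memory runs the automaton on the preceding letters. Afterwards, it outputs zeros if the automaton accepted and uniform bits otherwise.

Clearly $N_n\le2^nU_n$. For a word $w$, input $w\#$ and accept if all later outputs are zero. This test has $\beta=2^{-(n-|w|-1)}$, and it succeeds with at least the acceptance probability of $w$. Hence $D_c=1$ by \eqref{eq:lower}, and $D_d=1$ if $v=1$.

If $v<1$, then $N_n\ge(1-v)U_n$. A test that rejects $N_n$ with probability at most $\varepsilon<1-v$ thus has $\beta\ge1-\varepsilon/(1-v)$. So $D_d=0$.
\end{proof}

Factorization cannot be replaced by irreducibility of the reference together with $M_n>0$ for all $n$. Let $\mathcal M$ have one memory bit, initially $1$, and two inputs. On \emph{wait}, it outputs a uniform bit and independently sets the memory to $0$ with probability $1/2$. On \emph{ask}, it outputs a uniform bit if the memory is $1$ and outputs $0$ otherwise, and then it resets the memory to $1$. An ask after $t$ consecutive waits gives $1$ with probability $2^{-t-1}$.

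Asking only in the last round shows that $D_{\min}^{1/2}(U_n\Vert M_n)\ge n$, so $D_c(\mathcal U,\mathcal M)\ge1$. On the other hand, an ask after $t$ waits contributes at most $t/2$ to the classical chain rule for relative entropy, and waits contribute nothing. Every transcript distribution therefore has relative entropy at most $n/2$. Data processing, as in \eqref{eq:weak}, gives $D_d(\mathcal U,\mathcal M)\le1/2$.

Finally, feedback is needed, in contrast with the memoryless case \cite{FFRS20}. Let $\mathcal N$ have a uniformly initialized mode bit, which one input preserves and the other redraws uniformly. It outputs $0$ in one mode and a uniform bit in the other. This process is irreducible. Preserving the mode gives $D_{\min}^{1/2}(N_n\Vert U_n)\ge n$, and $N_n\le2^nU_n$, so Corollary~\ref{cor:boxes} gives $D_d=D_c=1$. For a fixed input string, however, each round has the deterministic mode with probability $1/2$. Convexity bounds the relative entropy by $n/2$, so parallel tests distill at rate at most $1/2$.

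\section{Conclusion}

For the free families of Definition~\ref{def:free}, we found the causal simulation cost of every finite-memory quantum process. For irreducible processes we showed that adaptive tests recover the same rate outside a set of blocklengths of logarithmic density zero. Against a factorizing reference they do so at all blocklengths, and the theory of asymmetric distinguishability is then reversible.

Several questions remain. We do not know whether the exceptional set in Theorem~\ref{thm:stein} is ever needed. Our argument does not exclude rare scales on which a wrong initial memory state shows itself only late in the test. The rate $R$ is regularized, and we have no bound on its speed of convergence. It would also be useful to know whether noise on the outputs of an irreducible reference can replace factorization in Corollary~\ref{cor:boxes}.

\appendix

\section{Background}\label{app:background}

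Every positive operator on a bipartite system $XY$ satisfies
\begin{equation}
Q_{XY}\le d_X\,I_X\otimes Q_Y.\label{eq:dimension}
\end{equation}
For $Q\ge0$, the duality between strategies and co-strategies \cite{GW07,CE16} states that
\begin{equation}
\max_\Theta\Tr[\Theta Q]=\min\{a\ge0:Q\le aJ\text{ for some strategy }J\}.\label{eq:duality}
\end{equation}
It applies to open strategies as well, with $SA_1$ as the first input.

A positive definite open co-strategy has the following implementation. Prepare $\Theta_0^{1/2}|\Gamma\rangle$ on a register and the initial memory. Before round $t$, apply the isometry
\begin{equation}
\Omega_t^{1/2}\bigl(\Theta_{t-1}^{-1/2}\otimes|\Gamma\rangle_{A_tA_t'}\bigr)\label{eq:isometry}
\end{equation}
to the register, send $A_t'$ to the process, and append the output $B_t$ to the register. This map is an isometry by \eqref{eq:costrategy}. The factors for rounds $s+1,\dots,t$ telescope to $\Theta_t^{1/2}\Theta_s^{-1/2}$. In particular, after $t$ rounds the register is a copy of $S(AB)^t$ in the state $\Theta_t^{1/2}N_t^\circ\Theta_t^{1/2}$.

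The parallel sum of positive operators is
\begin{equation}
P:Q=\lim_{x\downarrow0}\bigl((P+xI)^{-1}+(Q+xI)^{-1}\bigr)^{-1}.
\end{equation}
It is monotone in each argument, is bounded above by each argument, and satisfies $(P\otimes I):(Q\otimes I)=(P:Q)\otimes I$. For a completely positive map $\Phi$, one has $\Phi(P:Q)\le\Phi(P):\Phi(Q)$ \cite{AD69,And79}. The analogous property of geometric means was used for channel chain rules in \cite{FF21}.

Finally, Frenkel's formula \cite{Fre23}, in the form given in \cite{HT24}, states that
\begin{equation}
D(\rho\Vert\sigma)=(\log e)\int_1^\infty\left(\frac{\Tr(\rho-x\sigma)_+}{x}+\frac{\Tr(\sigma-x\rho)_+}{x^2}\right)dx.\label{eq:frenkel}
\end{equation}

\section{Splitting a purification}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The admissible operators $W$ form a compact convex set. By the minimax theorem, one $M\in\mathsf M$ satisfies $\Tr[W(N-\lambda M)]\le h$ for all of them. Semidefinite duality gives
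\begin{equation}
\max_{0\le W\le\Theta}\Tr[W(N-\lambda M)]=\inf\{\Tr[\Theta P]:P\ge0,\ P\ge N-\lambda M\}.
\end{equation}
A second use of the minimax theorem exchanges this infimum with the maximum over $\Theta\in\mathsf T$. The resulting infimum is attained, because $\mathsf T$ contains a positive definite operator. This gives $P$.

Set $G=\lambda M+P$, with its inverse taken on its support, and define $X=\lambda MG^{-1}V$ and $Y=PG^{-1}V$. Since $N\le G$, we have $X+Y=V$. For any $0\le Q\le G$,
\begin{equation}
QG^{-1}NG^{-1}Q\le QG^{-1}Q\le Q.
\end{equation}
Taking $Q=\lambda M$ and $Q=P$ bounds the two reduced operators.
\end{proof}

\section{The threshold for open tests}\label{app:threshold}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
For $x,y>0$, we have $(X+Y)_{AB}\le(x+y)(X_{AB}/x+Y_{AB}/y)$. Subadditivity of $\gamma$, with $x=\Vert X\Vert_\F$ and $y=\Vert Y\Vert_\F$, gives the triangle inequality for $\Vert\cdot\Vert_\F$. The other norm axioms are immediate.

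Since $|\Gamma\rangle\langle\Gamma|\le d_SI$, we have $(X*Y)_{AB}\le d_SX_{AB}\otimes Y_{AB}$. Hence $\Vert\cdot\Vert_\F$ is submultiplicative by \eqref{eq:gauge}. The inequalities $W\le\Theta$ and $X_{SAB}\le d_SI_S\otimes X_{AB}$ give \eqref{eq:testnorm}.

By \eqref{eq:duality}, $Y_{SAB}\le\Vert Y\Vert_\circ^2J$ for an open strategy $J$. So $(X*Y)_{SAB}\le\Vert Y\Vert_\circ^2Q$, where $Q$ is obtained by feeding the outgoing memory of $X$ into $J$. The operator $Q$ satisfies the recursion \eqref{eq:strategy} in all rounds after the $k$th, with $Q_{\le k}=X_{SAB}$. Eliminating those rounds one at a time with \eqref{eq:costrategy} gives $\Tr[\Theta Q]=\Tr[\Theta_kX_{SAB}]$. This proves \eqref{eq:mixed}, and hence the submultiplicativity of $\Vert\cdot\Vert_\circ$.
\end{proof}

With these norms in place, the next proof follows the three-term argument of \cite{WY26,ZW26}.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
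Define $R_*=\inf\{r\ge0:h_n(2^{nr})\to0\}\le\ell$. Suppose that, for some $k$, some $\theta\in(0,1)$, and some $r_0\ge0$, there is a finite decomposition
\begin{equation}
V_k=\sum_iX_i,\qquad\sum_i\Vert X_i\Vert_\circ^{1-\theta}\Vert X_i\Vert_\F^\theta\le2^{\theta kr_0/2}.\label{eq:certificate}
\end{equation}
Write $V_n$ as a concatenation of $\lfloor n/k\rfloor$ copies of $V_k$ and a shorter remainder, and expand each copy. By \eqref{eq:testnorm}, each resulting term $X$ satisfies
\begin{equation}
\Vert W^{1/2}X\Vert\le\Vert X\Vert_\circ^{1-\theta}\Vert X\Vert_\F^\theta\,\beta(W)^{\theta/2}.
\end{equation}
Summing and using submultiplicativity gives
\begin{equation}
\Tr[WN_n^\circ]\le2^{\theta k\ell}\bigl(2^{nr_0}\beta(W)\bigr)^\theta.
\end{equation}
A test with positive objective value in $h_n(2^{nr})$ has $\beta(W)\le2^{-nr}$. Thus \eqref{eq:certificate} implies that $h_n(2^{nr})$ decays exponentially for every $r>r_0$. In particular, $r_0\ge R_*$.

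Let $r>R_*$, and choose $R_*<r_1<r_0<r$. Use \eqref{eq:split} for $V_k$ with $\lambda=2^{kr_1}$, and set $\theta=1/k$. As $k\to\infty$, we have $\Vert Y\Vert_\circ\to0$ and $\Vert X\Vert_\circ\to1$, while $\Vert Y\Vert_\F^\theta$ stays bounded because $Y=V_k-X$. The sum in \eqref{eq:certificate} therefore has upper limit at most $2^{r_1/2}<2^{r_0/2}$. So \eqref{eq:certificate} holds for some $k$, which proves exponential decay at rate $r$.

Now let $r<R_*$. If $r<0$, the test that always accepts shows that $h_n(2^{nr})\to1$. For $r\ge0$, suppose instead that $h_k(2^{kr})\le a^2$ along a subsequence, with $0<a<1$. Fix $t\ge1$ and put $r'=R_*+t^{-2}$. Apply \eqref{eq:split} at the rates $r$ and $r'$ to obtain $V_k=X+Y=X'+Y'$. Then
\begin{equation}
V_k=X+(X'-X)+Y'.
\end{equation}
Along the subsequence, $\Vert X\Vert_\circ\le2$ and $\Vert Y'\Vert_\circ\to0$, and
\begin{equation}
\Vert X'-X\Vert_\circ=\Vert Y-Y'\Vert_\circ\le a+o(1),\qquad\Vert X'-X\Vert_\F^2\le4\kappa2^{kr'}.
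\end{equation}
With $\theta=t/k$, the factor $\Vert Y'\Vert_\F^\theta$ again stays bounded. The sum in \eqref{eq:certificate} thus has upper limit at most
\begin{equation}
2\cdot2^{tr/2}+a2^{tr'/2}=2^{tR_*/2}\left(2\cdot2^{-t(R_*-r)/2}+a2^{1/(2t)}\right).
\end{equation}
For large $t$, the expression in parentheses is less than one. Then \eqref{eq:certificate} holds for some $k$ with $0\le r_0<R_*$, a contradiction.
\end{proof}

\end{document}
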